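# False Discovery Rate Control with Signed Calibration Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies conformal multiple testing when calibration points may carry *negative weights*. Such weights arise when calibration labels are noisy, when a reference sample is contaminated, and when missing labels are handled by doubly robust imputation. Existing exact conformal guarantees for the false discovery rate (FDR) need nonnegative weights, and confidence bands cost at least order $n^{-1/2}$ with $n$ calibration points. We prove that a linear step-down procedure, applied to the running maximum of the signed calibration curve, controls the FDR at every sample size. The Benjamini–Hochberg procedure applied to the same p-values can have FDR arbitrarily close to one. In regular problems with $m$ tests and weights bounded by $h$, our procedure is within $O(h^2/n+1/m)$ of both the nominal level and the oracle power. A lower bound shows that no valid procedure improves the term $h^2/n$.

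## 1. Introduction

Conformal multiple testing turns the scores of a trained model into discoveries with a guaranteed false discovery rate (Bates et al., 2023; Jin and Candès, 2023). A calibration sample is used to estimate how much null probability lies below each score, and the Benjamini–Hochberg (BH) procedure is applied to the estimates. The guarantee holds for any model and any sample size, which makes the approach attractive for outlier detection and candidate screening.

The guarantee requires clean calibration data, which are often unavailable. Labels may have been flipped, only some positive examples may have been recorded, or outliers may have entered the reference sample. In these cases the null probability can still be estimated without bias, but the estimator subtracts some observations from others.

The difficulty is to control the FDR with such a *signed* estimator. Weighted conformal inference treats a normalized weight as the conditional probability that an observation is the test point, and a negative weight has no such meaning. Two general remedies are available. Truncating the weights at zero introduces a bias that does not vanish. An upper confidence band removes this bias but moves the rejection threshold by at least order $n^{-1/2}$, whereas the correction for clean data is of order $1/n$.

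We show that a correction of order $1/n$ also suffices for signed weights. The construction has three steps. First, we add the largest possible weight of one observation to the cumulative sum of the weights. Second, we take the running maximum of this curve to obtain p-values. Third, we compare the p-values with the BH critical values in step-down order, starting from a rank that can be learned from a pilot sample.

Our results fall into three groups.

**Finite-Sample Control.** The procedure controls the FDR for i.i.d. random weights that are bounded above, and for arbitrary fixed real weights on independent scores (Theorems 1 and 3). To our knowledge, this is the first exact FDR guarantee for signed calibration that does not use a confidence band.

**Failure of Step-Up Testing.** At every nominal level, BH applied to the same p-values can have FDR tending to one (Proposition 2).

**Optimal Power.** The procedure recovers the discoveries of oracle BH at a slightly smaller level, without shape conditions (Theorem 3). In regular problems it loses $O(h^2/n+1/m)$ in power, and the dependence on $h$ and $n$ is minimax optimal (Theorems 5 and 6).

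### 1.1. Related Works

Bates et al. (2023) and Jin and Candès (2023) prove that BH controls the FDR with unweighted conformal p-values. The closest work to ours is that of Jin and Candès (2026), who use the nonnegative weights of Tibshirani et al. (2019). They show that weighted p-values may lack positive dependence, and they restore exact control by hypothesis-specific calibration followed by pruning. Lim (2026) shows that plain BH can violate the FDR bound with these p-values. A recent preprint (arXiv:2612.48850) bounds the FDR of BH for conditionally independent p-values. For contaminated reference data, Bashari et al. (2025) study the conservativeness of ordinary calibration and reduce it with a labeling budget. Deng and Fu (2026) obtain FDR control when the observable p-values are conservative relative to ideal ones.

Signed and non-monotone estimators have mainly been studied for a single prediction. Sesia et al. (2025) and Penso et al. (2025) correct for label noise with finite-sample terms of order $n^{-1/2}$. Yang et al. (2024) obtain asymptotic doubly robust coverage. Taking a running maximum of an empirical risk is due to Angelopoulos et al. (2024), who give an asymptotic guarantee. Finite-sample bounds for non-monotone losses, based on stability or discretization, appear in Angelopoulos (2026), Prinster et al. (2026), and Aldirawi et al. (2026).

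Our testing rule is the step-down branch of the step-up-down rule of Tamhane et al. (1998), whose FDR Sarkar (2002) analyzes under positive dependence. We use the usual decomposition of the FDR into one term per hypothesis (see Blanchard and Roquain, 2008) and the conformal device of an extra exchangeable observation. The new ingredient is a comparison inequality, Lemma 8, which has the required direction for weights of either sign.

### 1.2. Notation

We write $[m]=\{1,\dots,m\}$ and $\mathbf 1\{\cdot\}$ for an indicator. The order statistics of $p_1,\dots,p_m$ are $p_{(1)}\le\dots\le p_{(m)}$. A *curve* is a right-continuous step function on $\mathbb R$ with finitely many jumps. Values of functions at $\pm\infty$ are limits, and $\inf\emptyset=+\infty$.

## 2. Preliminary

### 2.1. Multiple Testing with Signed Calibration

We observe test scores $U_1,\dots,U_m\in\mathbb R$ with unobserved labels $H_j\in\{0,1\}$. Hypothesis $j$ is null if $H_j=0$, and small scores are evidence against the null. For a procedure with $R$ rejections, of which $V$ are null, define
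$$
\mathrm{FDR}=\mathbb E\Big[\frac{V}{\max(R,1)}\Big],\qquad \mathrm{Pow}=\frac{\mathbb E[R-V]}{m}.
$$
The nominal level is $q\in(0,1)$.

The calibration data are scores $T_i$ with real weights $w_i$, for $i\in[n]$. We consider two designs. Each determines an offset $\delta$ and a mean function $G$.

**Assumption 1 (calibration design).** Each $T_i$ has a continuous distribution, and one of the following holds.

- *Random weights.* The pairs $(T_i,W_i)$ are i.i.d., $\mathbb E|W_1|<\infty$, and $W_1\le h$ for a known $h>0$. We set
$$w_i=\frac{W_i}{n+1},\qquad \delta=\frac h{n+1},\qquad G(t)=\mathbb E[W_1\mathbf 1\{T_1\le t\}].$$
- *Fixed weights.* The $T_i$ are independent, and the $w_i$ are real constants, at least one of which is positive. We set
$$\delta=\max_iw_i,\qquad G(t)=\sum_iw_i\,\mathbb P(T_i\le t).$$

**Assumption 2 (null domination).** The pairs $(U_j,H_j)$ are independent of each other and of the calibration data. For some constants $\pi_j\in[0,1]$,
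$$
\mathbb P(H_j=0,\ U_j\le t)\le\pi_j\,G(t)\qquad\text{for all }t\in\mathbb R,\ j\in[m].\tag{1}
$$

In the examples below, scores are a fixed function of features $X$. In Examples 1 and 3, all units come from one population, and we write $\mu(X)=\mathbb P(H=0\mid X)$. Then (1) holds with equality and $\pi_j=1$ whenever $\mathbb E[W\mid X]=\mu(X)$.

**Example 1 (noisy labels).** We observe a label $\tilde H$ obtained by flipping $H$ with known probability $e_H$, independently of $X$ given $H$, where $e_0+e_1<1$. The correction of Natarajan et al. (2013) is
$$
W=\frac{\mathbf 1\{\tilde H=0\}-e_1}{1-e_0-e_1}.
$$
It is the only function of $\tilde H$ that is unbiased for $\mathbf 1\{H=0\}$, and it takes a negative value whenever $e_1>0$. The case $e_0=0$ is calibration from positive and unlabeled data. The case $e_0=e_1$ covers labels privatized by randomized response.

**Example 2 (contaminated reference sample).** Null scores have law $P_0$. We observe $n_1$ scores from $(1-\varphi)P_0+\varphi P_1$, with $\varphi<1$ known, and $n_2$ scores from $P_1$. Give each point of the first sample the weight $1/((1-\varphi)n_1)$, and each point of the second the weight $-\varphi/((1-\varphi)n_2)$. Then $G$ is the distribution function of $P_0$. For fixed labels, (1) holds with $\pi_j=1-H_j$.

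**Example 3 (doubly robust imputation).** A calibration label is observed when $O=1$, where $O$ and $H$ are independent given $X$. Let $e(X)=\mathbb P(O=1\mid X)$. For fixed estimates $\hat\mu\in[0,1]$ and $\hat e\in[1/h,1]$, the weight of Robins et al. (1994) is
$$
W=\hat\mu(X)+\frac{O}{\hat e(X)}\big(\mathbf 1\{H=0\}-\hat\mu(X)\big)\le h.
$$
We have $\mathbb E[W\mid X]-\mu=(\hat\mu-\mu)(1-e/\hat e)$, so (1) holds if either estimate is correct.

### 2.2. The Benjamini–Hochberg Procedure

Given p-values $p_j$, the BH procedure at level $q$ finds the largest $r$ with $p_{(r)}\le qr/m$ and rejects the $r$ smallest p-values (Benjamini and Hochberg, 1995). It rejects nothing if there is no such $r$. We call BH applied to the values $G(U_j)$ the *oracle*.

The natural estimate of $G$ is the *calibration curve*
$$
A(t)=\delta+\sum_{i=1}^nw_i\mathbf 1\{T_i\le t\}.\tag{2}
$$
If $W_i=h=1$, then $A(U_j)$ is the usual conformal p-value.

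For signed weights this choice fails. Let all hypotheses be null, let all scores be uniform on $[0,1]$, and let $W_i=\pm h$ have mean one and be independent of $T_i$. With probability $(1-1/h)/2$ the leftmost weight is negative, and then $A$ vanishes on an interval. As $m\to\infty$, some test score falls in that interval and is rejected, whatever the value of $q$.

## 3. Proposal: Signed Step-Down Procedure

We make two changes to the method above. The first concerns the p-values.

**Definition 1 (signed p-values).** For the calibration curve $A$, set
$$p_j=\sup_{t\le U_j}A(t).$$

The second change is to stop at the first failed comparison. Since $p_j\ge\delta$, ranks below $m\delta/q$ always fail. We therefore start from a *floor* $k\in[m]$.

> **Algorithm 1.** $\mathrm{SSD}(q,k)$
>
> 1. Compute $p_1,\dots,p_m$ by Definition 1.
> 2. If $p_{(k)}>qk/m$, set $R=0$ and reject nothing.
> 3. Otherwise, let $R$ be the largest $r\in\{k,\dots,m\}$ such that $p_{(l)}\le ql/m$ for all $l=k,\dots,r$. Reject every $j$ with $p_j\le qR/m$.

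In step 3, the maximality of $R$ implies that exactly $R$ hypotheses are rejected. They are the ones with the $R$ smallest scores. The algorithm is deterministic, and its cost is that of sorting $n+m$ numbers.

## 4. Theory on FDR Control

### 4.1. Finite-Sample Guarantee

We begin with the main result.

**Theorem 1 (FDR control).** *Under Assumptions 1 and 2, for all $n$, $m$, and $k\in[m]$, the procedure $\mathrm{SSD}(q,k)$ satisfies*
$$
\mathrm{FDR}\le\frac qm\sum_{j=1}^m\pi_j\le q.
$$
*If (1) holds only after adding a constant $\beta\ge0$ to its right-hand side, the bound increases by at most $\beta m/k$.*

The negative weights may be arbitrarily large and arbitrarily numerous. They do not enter the offset $\delta$. In Example 3, the FDR is at most $q$ when either estimate is correct. Otherwise the theorem applies with the product bias $\beta=\mathbb E|(\hat\mu-\mu)(1-e/\hat e)|$.

The proof views the procedure as a scan from small to large scores. Removing a calibration point does not affect whether the scan reaches its location. Beyond that location, removing a positive weight prolongs the scan and removing a negative weight shortens it. In both cases the ratio of the weight to the final rank can only decrease. The resulting upper bounds share one denominator and can be summed.

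### 4.2. Failure of Step-Up Testing

The running maximum alone does not repair BH.

**Proposition 2.** *For $q\in(0,1)$ and $m\ge1$, let $K=1+\lfloor\log m/(2\log(8/q))\rfloor$. There is an instance with fixed weights satisfying Assumptions 1 and 2 in which BH, applied to the p-values of Definition 1, has*
$$
\mathrm{FDR}\ge1-(1-q/4)^K-Ke^{-\sqrt m/8}.
$$

For every fixed $q$, this bound tends to one as $m\to\infty$. Hence no constant reduction of the nominal level makes BH valid under our assumptions.

### 4.3. Selection of the Floor $k$

Every floor is valid, but a useful floor depends on the unknown number of signals. We choose it with an independent pilot sample, such as half of the available calibration data.

> **Algorithm 2.** SSD with a pilot floor
>
> 1. Compute signed p-values $p_1^\circ,\dots,p_m^\circ$ from the pilot sample.
> 2. Run BH on them at a level $q^\circ$. Let $\hat k$ be the number of rejections, or $1$ if there are none.
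> 3. Run $\mathrm{SSD}(q,\hat k)$ with the main calibration sample.

Although $\hat k$ depends on all the test scores, this choice uses none of the error budget.

**Theorem 3 (data-driven floor).** *Suppose that Assumptions 1 and 2 hold and that the pilot sample is independent of all other data.*

*(i) For every $q^\circ$, Algorithm 2 satisfies $\mathrm{FDR}\le(q/m)\sum_j\pi_j$.*

*(ii) Suppose also that the weights are random with $|W_1|\le h$, that $G$ is nondecreasing, and that the pilot has the same size and law as the main sample. Let $q^\circ=q-\varepsilon$ with $0<\varepsilon<q/2$, and let $R_0$ be the number of rejections of the oracle at level $q-2\varepsilon$. Conditionally on test scores with $R_0\ge1$, Algorithm 2 makes all of these rejections with probability at least*
$$
1-\frac{200\,h^2}{n\,\varepsilon^2\,(R_0/m)^2}.
$$

### 4.4. Weights Known up to a Constant

The same argument applies to covariate shift with an unnormalized density ratio. Let the calibration pairs $(X_i,H_i)$ be i.i.d. from $P$, with observed labels and continuously distributed scores $T_i$. Let the test pairs be an independent i.i.d. sample from $Q$, scored by the same function. Suppose that $dQ/dP\propto\omega(X)$ for a known function $0<\omega\le h$, and write $\omega_i=\omega(X_i)$.

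**Proposition 4.** *In this setting, $\mathrm{SSD}(q,k)$ has $\mathrm{FDR}\le q$ when (2) is replaced by*
$$
A(t)=\min\Big\{1,\ \frac{h+\sum_{i=1}^n\omega_i\mathbf 1\{H_i=0,\,T_i\le t\}}{\sum_{i=1}^n\omega_i}\Big\}.
$$

For bounded density ratios, this is an exactly valid threshold rule that needs no pruning.

## 5. Power Analysis

We now quantify the cost of exact validity.

### 5.1. Assumptions

Only the order of the scores matters, so we take the test scores to be uniform.

**Assumption 3 (regular problem).** The weights are random, with $|W_1|\le h$ and $h\ge1$. The test pairs are i.i.d., $U_1$ is uniform on $[0,1]$, and (1) holds with equality and $\pi_j=1$. The function $g(t)=\mathbb P(H_1=0\mid U_1=t)$ is nondecreasing and $L$-Lipschitz, and $g(0)<q<G(1)$.

On $[0,1]$, the function $G$ is then convex with derivative $g$. There is a unique $t^\star\in(0,1)$ with $G(t^\star)=qt^\star$. This is the limiting threshold of the oracle, and its power is $(1-q)t^\star$. For $\gamma\in(0,t^\star)$, define
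$$
\kappa=\frac{q\gamma-G(\gamma)}{t^\star-\gamma}\in(0,1),\qquad \eta=\frac{h^2}n+\frac1m.
$$

### 5.2. Rate Statement

**Theorem 5 (level and power).** *Under Assumptions 1–3, $\mathrm{SSD}(q,\lceil\gamma m\rceil)$ satisfies*
$$
q-C\eta\le\mathrm{FDR}\le q,\qquad \mathrm{Pow}\ge(1-q)t^\star-C\eta.
$$
*The constant $C$ depends only on $q$, $L$, and positive lower bounds for $\gamma$, $\kappa$, $t^\star-\gamma$, and $1-t^\star$.*

*The same bounds hold for Algorithm 2 with a pilot of the same size and law and any $q^\circ\in(g(0),q)$. In that case $C$ depends only on $q$, $q^\circ$, and $G$.*

For comparison, adding a confidence band of width $b$ to $G$ moves the root $t^\star$ by order $b$. When $g(t^\star)<1$, the power falls by the same order. A band of width $h/\sqrt n$ therefore costs the square root of the calibration term in Theorem 5.

### 5.3. Minimax Optimality

Fix $q\le1/5$ and $h\ge2$. For $s\in[1/2,1]$, let $\mathcal P_s$ be the problem in which $g(t)=st$, the score $T_1$ is uniform on $[0,1]$, and $W_1\in\{-h,h\}$ satisfies $\mathbb E[W_1\mid T_1]=sT_1$. Here $t^\star=2q/s$. Theorem 5 applies with $\gamma=q$ and a constant that depends only on $q$.

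**Theorem 6 (lower bound).** *Let $n\ge h^2$. Consider any procedure, possibly randomized, that has $\mathrm{FDR}\le q$ in every $\mathcal P_s$. For some $s\in[1/2,1]$,*
$$
(1-q)t^\star-\mathrm{Pow}\ge\frac{q^2h^2}{100\,n}-\frac{26}{q^2m}.
$$

The minimax loss of power over this family is thus of order $h^2/n$ whenever $m\ge C_qn/h^2$, for a constant $C_q$ depending only on $q$. Algorithm 1 attains this order.

## 6. Conclusion

Negative calibration weights are compatible with exact FDR control. A running maximum and a step-down comparison suffice, and the only additive correction is the largest possible weight of one observation. In regular problems, the resulting loss of power is optimal in the calibration size and the weight bound. The results require a known upper bound on the weights, independent test points, and a score fixed before calibration. We have not shown that the term $1/m$ in Theorem 5 is necessary, or that the floor can be learned without a pilot sample.

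## Appendix A. Technical Results

Fix the test scores and a floor $k$. For an arbitrary curve $A$ and an integer $r\ge1$, define
$$
\theta_r(A)=\inf\{t\in\mathbb R:A(t)>qr/m\}\in[-\infty,\infty],
$$
$$
N(t)=\#\{l:U_l<t\},\qquad N_j(t)=\#\{l\ne j:U_l<t\}.
$$
The thresholds $\theta_r$ are nondecreasing in $r$. Since $A$ is a right-continuous step function, $A(\theta_r)>qr/m$ whenever $\theta_r$ is finite. Hence $p_j\le qr/m$ if and only if $U_j<\theta_r$.

We say that rank $r$ *passes* if $N(\theta_r)\ge r$. For $r\le m$ this means $p_{(r)}\le qr/m$. We also define
$$
\rho_j(A)=\min\{r\ge k:N_j(\theta_r(A))<r\},\qquad \tau_j(A)=\theta_{\rho_j(A)}(A),
$$
$$
\Phi_j(A,t)=\frac{\mathbf 1\{t\le\tau_j(A)\}}{\rho_j(A)}.
$$
These quantities do not depend on $U_j$, and $k\le\rho_j\le m$.

**Lemma 7.** *Algorithm 1, run with the curve $A$, rejects $j$ if and only if $R>0$ and $U_j<\tau_j(A)$. In that case $R\ge\rho_j(A)$. In particular,*
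$$
\frac{\mathbf 1\{j\text{ is rejected}\}}{\max(R,1)}\le\Phi_j(A,U_j).
$$

*Proof.* Suppose that $j$ is rejected. Then $N_j(\theta_R)=R-1$, so $k\le\rho_j\le R$ and rank $\rho_j$ passes. Thus $N(\tau_j)\ge\rho_j>N_j(\tau_j)$, which gives $U_j<\tau_j$.

Conversely, suppose that $R>0$ and $U_j<\tau_j$. Rank $k$ passes because $R>0$. Every rank $r$ with $k\le r<\rho_j$ passes because $N\ge N_j$. If $\rho_j>k$, then
$$N(\tau_j)\ge1+N_j(\theta_{\rho_j-1})\ge\rho_j,$$
so rank $\rho_j$ passes too. Hence $R\ge\rho_j$ and $U_j<\theta_R$. ∎

**Lemma 8 (single crossing).** *Let $A$ and $A'$ be curves, and let $t\in\mathbb R$. Suppose that $A'\le A$ on $(-\infty,t)$.*

*(i) If $t\le\tau_j(A)$, then $t\le\tau_j(A')$.*

*(ii) If also $A'\ge A$ on $[t,\infty)$, then $\Phi_j(A,t)\le\Phi_j(A',t)$.*

*Proof.* (i) Suppose that $\tau_j(A')<t$, and put $r=\rho_j(A')$. Since $\theta_r(A')<t$ and $A\ge A'$ to the left of $t$, we have $\theta_r(A)\le\theta_r(A')$. Hence $N_j(\theta_r(A))<r$, and so $\rho_j(A)\le r$. It follows that $\tau_j(A)\le\theta_r(A)<t$.

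(ii) We may assume that $t\le\tau_j(A)$, since otherwise $\Phi_j(A,t)=0$. By (i), $t\le\tau_j(A')$. Put $r=\rho_j(A)$. The set $\{A>qr/m\}$ lies in $[t,\infty)$, where $A'\ge A$. Thus $\theta_r(A')\le\theta_r(A)$, which gives $N_j(\theta_r(A'))<r$. Therefore $\rho_j(A')\le\rho_j(A)$. ∎

**Lemma 9.** *Let $A=\delta+\sum_iw_i\mathbf 1\{T_i\le\cdot\}$ be a finite sum with distinct $T_i$ and $w_i\le\delta$. Then*
$$\sum_iw_i\Phi_j(A,T_i)\le q/m.$$

*Proof.* The sum is zero if no $T_i$ is at most $\tau_j$. Otherwise let $T_a$ be the largest such score. The curve is at most $q\rho_j/m$ to the left of $T_a$. Therefore
$$
\sum_{i:T_i\le\tau_j}w_i\le\delta+\sum_{i:T_i<T_a}w_i=A(T_a-)\le\frac{q\rho_j}m .
$$
Dividing by $\rho_j$ proves the claim. ∎

**Lemma 10.** *For i.i.d. pairs $(T_i,W_i)$ with $|W_i|\le h$,*
$$
\mathbb E\sup_t\Big|\frac1n\sum_{i=1}^nW_i\mathbf 1\{T_i\le t\}-\mathbb E[W_1\mathbf 1\{T_1\le t\}]\Big|^2\le\frac{16h^2}n.
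$$

*Proof.* By symmetrization, the left-hand side is at most
$$4n^{-2}\,\mathbb E\sup_t\Big|\sum_i\sigma_iW_i\mathbf 1\{T_i\le t\}\Big|^2,$$
where the $\sigma_i$ are independent random signs. Condition on the data and sort by $T_i$. The partial sums of $\sigma_iW_i$ form a martingale, so Doob's inequality bounds the expectation by $4nh^2$. ∎

Taking left limits gives the same bound with strict inequalities in the indicators.

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 1

The pair $(\tau_j(A),\rho_j(A))$ is independent of $(U_j,H_j)$. Inequality (1) extends to $t=\pm\infty$ by taking limits. Lemma 7 therefore gives
$$
\mathrm{FDR}\le\sum_j\mathbb E\big[\mathbf 1\{H_j=0\}\Phi_j(A,U_j)\big]\le\sum_j\pi_j\,\mathbb E\Big[\frac{G(\tau_j(A))}{\rho_j(A)}\Big].\tag{3}
$$
An additive error $\beta$ in (1) contributes at most $\beta/k$ for each $j$.

Fix $j$ and condition on the other test scores. It remains to prove
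$$
\mathbb E\big[G(\tau_j(A))/\rho_j(A)\big]\le q/m.\tag{4}
$$

*Random weights.* Draw one more independent calibration pair and put $w_{n+1}=W_{n+1}/(n+1)$. Let
$$A^+=\delta+\sum_{i=1}^{n+1}w_i\mathbf 1\{T_i\le\cdot\},$$
and let $A^{-i}$ be this curve with the $i$-th term omitted. By independence and exchangeability,
$$
\mathbb E\Big[\frac{G(\tau_j(A))}{\rho_j(A)}\Big]=\mathbb E[W_{n+1}\Phi_j(A,T_{n+1})]=\sum_{i=1}^{n+1}\mathbb E[w_i\Phi_j(A^{-i},T_i)].
$$
The difference $A^+-A^{-i}$ is zero on $(-\infty,T_i)$ and equals $w_i$ on $[T_i,\infty)$. If $w_i\ge0$, Lemma 8(ii) gives $\Phi_j(A^{-i},T_i)\le\Phi_j(A^+,T_i)$. If $w_i<0$, it gives the reverse inequality. In both cases
$$
w_i\Phi_j(A^{-i},T_i)\le w_i\Phi_j(A^+,T_i).
$$
The calibration scores are almost surely distinct, so summing and applying Lemma 9 to $A^+$ proves (4).

*Fixed weights.* Let $T_i'$ be an independent copy of $T_i$, and let $A^{(i)}$ be $A$ with $T_i$ replaced by $T_i'$. Exchanging these two variables gives
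$$
\mathbb E\Big[\frac{G(\tau_j(A))}{\rho_j(A)}\Big]=\sum_iw_i\,\mathbb E\,\Phi_j(A,T_i')=\sum_iw_i\,\mathbb E\,\Phi_j(A^{(i)},T_i).
$$
We have
$$A-A^{(i)}=w_i\big(\mathbf 1\{T_i\le\cdot\}-\mathbf 1\{T_i'\le\cdot\}\big).$$
The expression in parentheses is nonpositive on $(-\infty,T_i)$ and nonnegative on $[T_i,\infty)$. For either sign of $w_i$, Lemma 8(ii) yields $w_i\Phi_j(A^{(i)},T_i)\le w_i\Phi_j(A,T_i)$. Lemma 9 again proves (4). ∎

### B.2. Proof of Proposition 2

Put $t_0=0$ and $t_l=(q/8)^{K-l}$ for $l\in[K]$. Then $mt_1\ge\sqrt m$. Let all hypotheses be null, and let the test scores be i.i.d. on $[K]$ with $\mathbb P(U_j\le l)=t_l$.

For each $l\in[K]$, divide $(l-1,l)$ into thirds and introduce the following calibration points:

- positive points of total weight $qt_l/4$ in the first third;
- one point of weight $-t_l$, which lies in the middle third with probability $q/4$ and in $(K+1,K+2)$ otherwise;
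- positive points of total weight $t_l-t_{l-1}$ in the last third.

Add positive points of total weight $(1-q/4)\sum_lt_l$ in $(K,K+1)$. Use enough points that every positive weight is at most $qt_1/16$. All scores are independent, and each is uniform within the interval in which it falls.

Then $G\ge t_{l-1}$ on $[l-1,l)$, $G(l)=t_l$, and $G\ge1$ on $[K,\infty)$. Both assumptions therefore hold with $\pi_j=1$.

Suppose that the $l$-th negative point falls in its middle third. It offsets all the weight in the last third, so
$$
\sup_{t\le l}A(t)\le\delta+t_{l-1}+\frac q4\sum_{i\le l}t_i\le qt_l\Big(\frac1{16}+\frac18+\frac27\Big)<\frac{qt_l}2.
$$
If at least $mt_l/2$ test scores are at most $l$, BH makes a rejection, and its false discovery proportion is one.

Some negative point falls in its middle third with probability $1-(1-q/4)^K$. By Chernoff's bound, the condition on the test scores fails for some $l$ with probability at most $Ke^{-\sqrt m/8}$. ∎

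### B.3. Proof of Theorem 3

(i) Let $\hat k_j$ be the pilot floor computed after replacing $p_j^\circ$ by zero. It depends only on the pilot and the other test scores, and $\hat k_j\ge\hat k$.

Suppose that Algorithm 2 rejects $j$. Then $R\ge\hat k$, and $U_j$ is among the $R$ smallest scores. The pilot p-values are nondecreasing in the score, so lowering $p_j^\circ$ leaves $p^\circ_{(r)}$ unchanged for every $r>R$. None of these ranks satisfies the pilot BH inequality, because they exceed $\hat k$. Hence $\hat k\le\hat k_j\le R$, and $\mathrm{SSD}(q,\hat k_j)$ has the same output as Algorithm 2.

The inequality in Lemma 7 thus holds for Algorithm 2, with $\Phi_j$ defined from the floor $\hat k_j$. For each $j$, condition on the pilot and the other test scores. The floor is then fixed, and (3) and (4) apply.

(ii) Let $\Delta=\sup_t|A(t)-G(t)|$, and define $\Delta^\circ$ likewise for the pilot. Since $0\le G\le h$, Lemma 10 gives
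$$(\mathbb E\Delta^2)^{1/2}\le4h/\sqrt n+\delta\le5h/\sqrt n.$$
By Markov's inequality, both $\Delta$ and $\Delta^\circ$ are at most $\varepsilon R_0/(2m)$ with the stated probability. Work on this event.

Since $G$ is nondecreasing, $|p_j-G(U_j)|\le\Delta$ and $|p_j^\circ-G(U_j)|\le\Delta^\circ$. It follows that $p^\circ_{(R_0)}\le(q-\varepsilon)R_0/m$. The pilot therefore makes $\hat k\ge R_0$ rejections. Moreover,
$$
p_{(\hat k)}\le p^\circ_{(\hat k)}+\varepsilon R_0/m\le q\hat k/m.
$$
Hence $R\ge\hat k\ge R_0$. Both procedures reject the smallest scores, so their rejection sets are nested. ∎

### B.4. Proof of Proposition 4

Fix $j$ and the other test scores, and draw an extra calibration pair. Put
$$S=\sum_{i=1}^{n+1}\omega_i,\qquad a(t)=h+\sum_{i=1}^{n+1}\omega_i\mathbf 1\{H_i=0,T_i\le t\},\qquad A^+=\min\{1,a/S\},$$
where the labels are those of the calibration pairs. Let $A^{-i}$ be the curve of the proposition computed without pair $i$. By Lemma 7, a change of measure, and exchangeability, hypothesis $j$ contributes at most
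$$
\frac1{\mathbb ES}\,\mathbb E\sum_{i:H_i=0}\omega_i\Phi_j(A^{-i},T_i)
$$
to the FDR.

Consider a null calibration point $i$. To the left of $T_i$ we have $A^{-i}=\min\{1,a/(S-\omega_i)\}\ge A^+$. On $[T_i,\infty)$ we have $A^{-i}=\min\{1,(a-\omega_i)/(S-\omega_i)\}\le A^+$. By Lemma 8(ii), replacing $A^{-i}$ by $A^+$ can only increase the sum.

If the new sum is nonzero, let $T_b$ be the largest null calibration score that is at most $\tau_j(A^+)$. Then $A^+(T_b-)\le q\rho_j(A^+)/m<1$. The total null weight up to and including $T_b$ is therefore at most
$$a(T_b-)\le Sq\rho_j(A^+)/m.$$
The sum is thus at most $Sq/m$, and the contribution of $j$ is at most $q/m$. ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5

Theorem 1 gives $\mathrm{FDR}\le q$. For the other bounds we may assume that $\eta\le1$. Below, $C$ denotes a constant of the stated type, which may change from line to line.

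Put $u(t)=G(t)-qt$ and $g^\star=g(t^\star)$. By convexity,
$$
u(t)\le-\kappa(t^\star-t)\ \text{ on }[\gamma,t^\star],\qquad u(t)\ge\kappa(t-t^\star)\ \text{ on }[t^\star,1],\qquad g^\star\ge q+\kappa.\tag{5}
$$
The function $G$ is nondecreasing and $1$-Lipschitz on $\mathbb R$. For a curve $A$, let $\Theta(A)$ be the projection of $\tau_1(A)$ onto $[0,1]$, and let
$$
D(A)=\sup_{t\in\mathbb R}|A(t)-G(t)|+\sup_{t\in[0,1]}|N(t)/m-t|+2/m.
$$

**Step i (localization).** Write $D=D(A)$, and let $M$ be either $N$ or $N_1$. Then $|M(t)/m-t|\le D-1/m$ on $[0,1]$. Consider a rank $r$ with $y=r/m\in[\gamma,1]$.

- If $y\le t^\star-2D/\kappa$, then (5) gives $A(t)\le G(y)+2D\le qy$ for all $t\le y+D$. Hence $M(\theta_r)\ge M(y+D)\ge r$.
- If $y>t^\star+2D/\kappa$, then $A(y-D)\ge G(y)-2D>qy$. Hence $M(\theta_r)\le M(y-D)<r$.

Choose a small constant $d_0>0$, and suppose that $D\le d_0$. The floor $k=\lceil\gamma m\rceil$ then falls in the first case, so $R>0$ and $\rho_1>k$. The first failing ranks for $N$ and $N_1$ are $R+1$ and $\rho_1$. Both are within $CmD$ of $mt^\star$.

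Since $\rho_1>k$, the minimality of $\rho_1$ gives $N_1(\tau_1)=\rho_1-1$. Thus $|\Theta-\rho_1/m|\le D$, and
$$
|\Theta(A)-t^\star|+|R/m-t^\star|\le CD(A).\tag{6}
$$
After decreasing $d_0$ if necessary, we also have $\tau_1(A)\in(0,1)$ whenever $D\le d_0$. Increasing $C$ makes (6) hold for $D>d_0$ as well.

**Step ii (the calibration side).** Draw an extra calibration pair. Put
$$B=\sum_{i\le n}w_i\mathbf 1\{T_i\le\cdot\},\qquad B^+=\sum_{i\le n+1}w_i\mathbf 1\{T_i\le\cdot\},$$
and let $B^{-i}$ be $B^+$ with its $i$-th term omitted. For $x\ge0$, write $\Theta_x=\Theta(x+B)$. The algorithm uses $x=\delta$. Lemma 10, applied to the calibration and test samples, gives
$$
\mathbb E\,D(x+B)^2+\mathbb E\,D(x+B^+)^2\le C(\eta+x^2).\tag{7}
$$

The curves $x+B^{-i}$ and $x+B^+$ agree to the left of $T_i$. Applying Lemma 8(i) in both directions shows that $T_i\le\tau_1(x+B^{-i})$ if and only if $T_i\le\tau_1(x+B^+)$. By exchangeability,
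$$
\mathbb E\,G(\Theta_x)=\sum_{i=1}^{n+1}\mathbb E\big[w_i\mathbf 1\{T_i\le\tau_1(x+B^{-i})\}\big]=\mathbb E\,B^+\big(\tau_1(x+B^+)\big).
$$

Evaluate $D$, $\tau_1$, and $\rho_1$ at the curve $x+B^+$. If $D\le d_0$, then $\tau_1$ is finite, so $x+B^+(\tau_1)>q\rho_1/m$. If $D>d_0$, then
$$x+B^+(\tau_1)\ge-D\ge q\rho_1/m-CD^2.$$
Together with (7), this yields
$$
\mathbb E\,G(\Theta_x)\ge\frac qm\,\mathbb E\,\rho_1(x+B^+)-x-C(\eta+x^2).\tag{8}
$$

**Step iii (the test side).** Let $A$ be a curve independent of the test scores, and put $r=\rho_1(A)$. Then $N(\theta_r(A))\le r$, and $\theta_r(A)=\theta_{r+1}(A+q/m)$. For every $j$, it follows that $\rho_j(A+q/m)\le r+1$ and $\tau_j(A+q/m)\le\theta_r(A)$. Hence
$$
\#\{j:U_j<\tau_j(A+q/m)\}\le\rho_1(A).
$$
The left-hand side has expectation $m\,\mathbb E\,\Theta(A+q/m)$.

Take $A=x+B^+$. We have $B^+\le B+\delta$, and $\Theta$ is nonincreasing in the curve by Lemma 8(i). With $\zeta=\delta+q/m\le\eta$, we obtain
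$$
\mathbb E\,\rho_1(x+B^+)\ge m\,\mathbb E\,\Theta_{x+\zeta}.\tag{9}
$$

**Step iv (bias of the threshold).** Put $\psi(x)=t^\star-\mathbb E\,\Theta_x$. Taylor's formula, (6), and (7) give
$$
\mathbb E\,G(\Theta_x)\le qt^\star-g^\star\psi(x)+C(\eta+x^2).\tag{10}
$$
Combining (8), (9), and (10) yields
$$
g^\star\psi(x)\le q\,\psi(x+\zeta)+x+C(\eta+x^2).
$$
We iterate this inequality from $x=\delta$. Since $|\psi|\le1$, $g^\star\ge q+\kappa$, and $\delta+l\zeta\le(l+1)\eta$,
$$
\psi(\delta)\le C\eta\sum_{l\ge0}(l+1)^2\Big(\frac q{q+\kappa}\Big)^l\le C\eta.\tag{11}
$$

**Step v (power and level).** Now let $A=\delta+B$. Step i and (7) give
$$\mathbb P(R=0)\le\mathbb P(D(A)>d_0)\le C\eta.$$
By Lemma 7, (10), and (11),
$$
\mathrm{Pow}\ge\mathbb E[\Theta_\delta-G(\Theta_\delta)]-\mathbb P(R=0)\ge(1-q)t^\star-(1-g^\star)\psi(\delta)-C\eta\ge(1-q)t^\star-C\eta.
$$

For the level, put $v=V/m$ and $y=R/m$. Lemma 7 and the convexity of $u$ give
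$$
\mathbb E[v-qy]\ge\mathbb E\,u(\Theta_\delta)-\mathbb P(R=0)\ge-(g^\star-q)\psi(\delta)-C\eta\ge-C\eta.
$$
The tangent inequality $1/y\ge(2t^\star-y)/t^{\star2}$ implies
$$
\frac V{\max(R,1)}\ge\frac{v(2t^\star-y)}{t^{\star2}}=q+\frac{v-qy}{t^\star}-\frac{(v-qt^\star)(y-t^\star)}{t^{\star2}}.
$$
This also holds when $R=0$.

Let $D_0=\sup_t|m^{-1}\#\{j:H_j=0,U_j<t\}-G(t)|$. Lemma 10 gives $\mathbb ED_0^2\le16/m$. The rejection set has the form $\{j:U_j<\hat t\}$ with $\hat t\in[0,1]$ and $|\hat t-y|\le D(A)$. Thus $|v-qt^\star|\le D_0+CD(A)$ by (6). The Cauchy–Schwarz inequality bounds $\mathbb E|(v-qt^\star)(y-t^\star)|$ by $C\eta$. Hence $\mathrm{FDR}\ge q-C\eta$.

**Step vi (the pilot floor).** Let $t^\circ\in(0,t^\star)$ solve $G(t^\circ)=q^\circ t^\circ$, and take $\gamma=t^\circ/2$. Let $A^\circ$ be the pilot curve. The two cases of Step i, applied at level $q^\circ$, show that
$$\lceil\gamma m\rceil\le\hat k\le m(t^\circ+t^\star)/2$$
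whenever $D(A^\circ)$ is below a constant. By (6), $\mathrm{SSD}(q,\lceil\gamma m\rceil)$ makes at least $m(t^\circ+t^\star)/2$ rejections whenever $D(A)$ is below a constant.

When both events occur, the two algorithms have the same output. By (7), this happens with probability at least $1-C\eta$. Their FDR and power therefore differ by at most $C\eta$. Theorem 3(i) supplies the bound $\mathrm{FDR}\le q$. ∎

### C.2. Proof of Theorem 6

**Step i (reduction to estimation).** Fix $s$ and put $y=R/m$. Let $\hat Q(a)=U_{(\lceil ma\rceil)}$ be the empirical quantile function of the test scores, and let $E=\sup_{0<a\le1}|\hat Q(a)-a|$. This is also the Kolmogorov distance between their empirical distribution and the uniform law. The inequality $\mathbb P(E>x)\le2e^{-2mx^2}$ of Massart (1990) gives $\mathbb EE^2\le1/m$.

Define
$$Z(0)=0,\qquad Z(a)=\frac1a\int_0^a(\hat Q(b)-b)\,db.$$
Since $\mathbb E\hat Q(b)=\lceil mb\rceil/(m+1)\ge b-1/m$, we have $\mathbb EZ(t^\star)\ge-1/m$. Since the integrand is bounded by $E$,
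$$
|yZ(y)-t^\star Z(t^\star)|\le E|y-t^\star|,\qquad|Z(y)-Z(t^\star)|\le2E|y-t^\star|/t^\star.\tag{12}
$$

Condition on all observed data and on the randomness of the procedure. Hypothesis $j$ is then null with probability $sU_j$. Let $f$ be the conditional mean of the false discovery proportion. The mean rejected score is at least the mean of the $R$ smallest scores, so
$$f\ge s\big(y/2+Z(y)\big).$$
This also holds when $R=0$. Moreover, $\mathrm{Pow}=\mathbb E[y(1-f)]$ and $\mathbb Ef\le q$.

Put $\lambda=2(1-2q)/s\in[0,4]$. Substituting the bound on $f$ and using $t^\star=2q/s$ gives
$$
y(1-f)-\lambda(f-q)\le(1-q)t^\star-\frac s2(y-t^\star)^2-s(y+\lambda)Z(y).
$$
By (12) and $t^\star\ge2q$,
$$
|(y+\lambda)Z(y)-(t^\star+\lambda)Z(t^\star)|\le\frac5qE|y-t^\star|\le\frac14(y-t^\star)^2+\frac{25E^2}{q^2}.
$$
Taking expectations, and using $1/2\le s\le1$ and $t^\star+\lambda\le5\le q^{-2}$, we obtain
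$$
(1-q)t^\star-\mathrm{Pow}\ge\frac18\,\mathbb E(y-t^\star)^2-\frac{26}{q^2m}.\tag{13}
$$

**Step ii (two hypotheses).** Compare $s=1$ with $s=1-\Delta$, where $\Delta=h/(2\sqrt n)\le1/2$. The two values of $t^\star$ differ by at least $2q\Delta$. The test scores have the same law in both problems.

Given $T_i$, the event $W_i=h$ has probability $1/2+sT_i/(2h)\in[1/2,3/4]$. The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. The divergence between the two laws of the observed data is therefore at most
$$
n\cdot\frac{16}3\cdot\frac{\Delta^2\,\mathbb ET_1^2}{4h^2}=\frac19.
$$
By Pinsker's inequality, their total variation distance is less than $1/4$. In at least one of the two problems, $|y-t^\star|\ge q\Delta$ thus has probability at least $3/8$. In that problem,
$$\frac18\,\mathbb E(y-t^\star)^2\ge\frac{3q^2h^2}{256\,n}\ge\frac{q^2h^2}{100\,n}.$$
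Substituting this into (13) completes the proof. ∎
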